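# On the Power Efficiency of Dense Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information a source can deliver per unit of total transmitted energy when it is assisted by $N$ relays in a region of fixed area. Dana and Hassibi showed that this power efficiency grows at least as $\sqrt N$, while cut-set arguments bound it by order $N$. We determine its exact order for every smooth, nonvanishing gain function: it is $N\ln\ln N/\ln N$. The order is achieved by iterating blind analog aggregation, in which the relays neither learn nor invert their individual gains. The converse holds for all codes, with arbitrary nonlinear processing, feedback, interaction and bandwidth. We also show that when the gains are instead independent with zero mean, no protocol improves on the order $\sqrt N$.

## I. Introduction

We consider a wireless network with a source, a destination and $N$ relays, in which every node hears every other node. A code delivers $B$ nats using expected energy $E$, summed over all nodes and time slots. The quantity of interest is the *power efficiency*

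$$\eta_N=\sup\ \liminf\ B/E,$$

where the supremum is over sequences of codes with $B\to\infty$ and vanishing error probability. Its reciprocal is the minimum energy per nat. We ask how fast $\eta_N$ grows when relays are added to a fixed region.

### A. Saving Energy by Relaying

Dana and Hassibi [2] studied this question and proved that order $\sqrt N$ is achievable. In their listen-and-transmit protocol, each relay forwards what it hears once, with a phase chosen so that the signals add coherently at the destination.

With bounded gains, the cut around the source gives $\eta_N=O(N)$. For line-of-sight networks, Haddad and Lévêque [3], [4] approached a bound of this type within a factor $N^{\epsilon}$ by repeated beamforming. To our knowledge, the exact order has remained unknown. In particular, it was not known whether some interactive code attains order $N$.

### B. Blind Analog Aggregation

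Our starting point is an observation of Sery and Cohen [1] on distributed learning. When many nodes transmit analog values at once, their gains need not be cancelled. A nonzero mean gain produces a coherent average, and the fluctuations are averaged out. This aggregation can be repeated inside an iteration while its total energy tends to zero with $N$.

We apply this idea to communication. Every relay acts as a receiver of the aggregate, and the iteration is made expanding instead of contracting. The same averaging drives the converse: it forces a large group of relays to respond almost linearly to a weak common signal, whatever the individual relays compute.

### C. Main Results

**Algorithm.** We give an iterated aggregation scheme that sends $\Omega(\ln\ln N)$ nats with total energy $O(\ln N/N)$. The relays need only a common amplification factor and the number of iterations.

**Performance Analysis.** We prove that no code does better by more than a constant factor, so that

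$$\eta_N=\Theta\!\left(\frac{N\ln\ln N}{\ln N}\right)$$

in fixed-area networks (Theorem 1). This converse is the main contribution. For independent gains, we prove $\eta_N=\Theta(\sqrt N)$ when the mean is zero and $\eta_N=N^{1-o(1)}$ otherwise (Theorem 2).

### D. Related Work

Large two-hop relay networks were analyzed in [2], [5], [6]. Niesen and Diggavi [7] approximated the capacity of the symmetric diamond network by using relays on the destination side of a cut to predict the other relays. Lemma 4 extends their idea to fully connected networks.

Repeated coherent amplification is due to [3]. Our scheme is a blind version of it, with a logarithmic number of rounds and a source power tuned to gain the factor $\ln\ln N$.

Converses stronger than the cut-set bound are known for single-relay channels [8]–[10]. Step 5 of our converse is a transportation variant of the reverse-hypercontractivity method of [9]. Step 2 uses the projection of scores familiar from proofs of the entropy power inequality [11].

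*Notations:* Logarithms are natural. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The standard Gaussian law is $\gamma$, with density $\varphi$, and $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$. We write $a\lesssim b$ if $a/b$ is bounded by a constant that depends on neither $N$ nor the code.

## II. System Model and Problem Statement

Node $0$ is the source, nodes $1,\dots,N$ are relays, and node $N+1$ is the destination. In slot $t=1,\dots,T$, node $i$ receives

$$Y_{it}=\sum_j h_{ij}U_{jt}+Z_{it},$$

where the $Z_{it}$ are independent $\mathcal{CN}(0,1)$ variables. The gains are constant in time and satisfy $|h_{ij}|\le1$. Since a node knows its own signal, the diagonal of $H=(h_{ij})$ is immaterial.

The input $U_{jt}$ is any function of $Y_j^{t-1}$ and, at the source, of the uniform message $W$. Codes may depend on all of $H$ and may be randomized. The energy is $E=\sum_{j,t}\mathbb E|U_{jt}|^2$, and $T$ is unrestricted. We consider two models for the gains.

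*Fixed-area model.* The relay positions $p_j$ are independent and uniform in a bounded open region. The source and destination positions are fixed. The gains are $h_{ij}=\psi(p_i-p_j)$, where $\psi$ is a fixed, infinitely differentiable, nowhere vanishing function. An example is line-of-sight propagation with a saturated near field: $\psi(x)=e^{2\pi\mathrm i\,r/\lambda}/r$ with $r=\sqrt{1+|x|^2}$.

*Independent model.* The $h_{ij}$ are i.i.d. with a fixed law that has mean $\mu$ and is not concentrated at zero.

## III. Iterated Aggregation over the Air

The algorithm uses $m$ relays whose mutual gains have a nominal value $\mu\ne0$. Let $H_m$ be their gain matrix, $h$ their gains from the source, and $g$ their gains to the destination. Set $a=3/(\mu m)$.

The source sends a code symbol $X$ of power $(\ln m)/m$, and the relays store $\theta_0=hX+Z_0$. In each iteration, every relay transmits $a$ times its stored value and replaces that value by what it hears:

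$$\theta_\ell=aH_m\theta_{\ell-1}+Z_\ell,\qquad \ell=1,\dots,L. \tag{1}$$

Finally, the relays transmit $a\theta_L$, and the destination receives $ag^{\mathsf T}\theta_L+Z$. The number of iterations $L=\Theta(\ln m)$ is specified in Appendix A. An ordinary Gaussian code is used over the resulting scalar channel.

**Remark 1.** At first, each relay sees the symbol far below its own noise. An iteration roughly triples the common component, while each relay's private noise is replaced rather than accumulated.

## IV. Preliminaries

We collect the standard facts used in the analysis; see [12].

**Lemma 1.** The following hold in every dimension.

(a) *(Talagrand and logarithmic Sobolev inequalities.)* For every probability measure $\pi$,

$$\|\text{mean of }\pi\|^2\le W_2^2(\pi,\gamma)\le 2D(\pi\|\gamma)\le\int\Big\|\nabla\ln\frac{d\pi}{d\gamma}\Big\|^2d\pi .$$

(b) The channel $x\mapsto\rho x+\sqrt{1-\rho^2}\,z$, with $z\sim\gamma$, multiplies $D(\cdot\|\gamma)$ by at most $\rho^2$.

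(c) *(Mehler's formula.)* Conditional expectation across this channel multiplies the degree-$i$ Hermite component $f_i$ of a function by $\rho^i$. Also, $\mathbb E\|\nabla f_i\|_F^2=i\,\mathbb E\|f_i\|^2$.

(d) *(Donsker–Varadhan.)* $\mathbb E_Pf\le\ln\mathbb E_Qe^f+D(P\|Q)$.

(e) If $z$ is centered Gaussian with covariance at most $I$, and $A$ is symmetric with $\|A\|\le1/4$, then $\ln\mathbb E\exp(z^{\mathsf T}Az-\mathbb Ez^{\mathsf T}Az)\le2\|A\|_F^2$.

The next fact follows from a triangular change of variables and the chain rule.

**Lemma 2.** Let $z\sim\gamma$ be independent of $F$. Let $w_t=s_t+z_t$, where $s_t$ is a function of $(F,z^{t-1})$. Given $F$, the map $z\mapsto w$ is a volume-preserving bijection, and $\mathbb E\,D(P_{w|F}\|\gamma)=\frac12\mathbb E\|s\|^2$.

## V. Performance Analysis

### A. Analyzing the Case of a Fixed Area

**Theorem 1.** *In the fixed-area model there are constants $c,c'>0$ such that, with probability tending to one,*

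$$c\,\frac{N\ln\ln N}{\ln N}\le\eta_N\le c'\,\frac{N\ln\ln N}{\ln N}.$$

*The lower bound is achieved by iterated aggregation. The upper bound holds for every placement of the nodes. More generally, $\eta_N\lesssim\Lambda^2N\ln\ln N/\ln N$ whenever $h_{ij}=\langle a_i,b_j\rangle$ for vectors with $\|a_i\|\le1$ and $\|b_j\|\le\Lambda$.*

The proof is given in Appendices A and C.

### B. Analyzing the Case of Independent Gains

**Theorem 2.** *In the independent model, the following hold with probability tending to one.*

*a) If $\mu=0$, then $\sqrt N\lesssim\eta_N\lesssim\sqrt N$.*

*b) If $\mu\ne0$, then $N\ln\ln N/\ln N\lesssim\eta_N\lesssim N$.*

The proof is given in Appendix B. The lower bound in part a) uses the protocol of [2].

### C. Discussion of Theorems 1 and 2

*1) Origin of the two logarithms.* Raising one sample from the collective noise level $1/N$ to the noise level of a single node takes about $\ln N$ iterations, each of energy about $1/N$. The source can therefore spend $(\ln N)/N$ on the sample without changing the order of the total. The sample then carries about $\ln\ln N$ nats.

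*2) Why coding does not help.* One might hope to insert a fresh bit at every iteration and so reach order $N$. This would require the relays to remove noise that none of them can resolve. The converse shows that their joint response at that scale is almost linear. Only $d\lesssim NE/\ln N$ directions can then be strongly amplified, because noise is amplified along with the signal. Up to a lower-order term, these directions carry $O(\ln\ln N)$ nats each.

*3) What is not settled.* We do not determine the leading constant. In Theorem 2 b), a factor $\ln N/\ln\ln N$ remains between the bounds, since independent random gains do not admit a factorization with bounded $\Lambda$.

## VI. Conclusion

The power efficiency of a fixed-area network with $N$ relays has order $N\ln\ln N/\ln N$. Blind analog aggregation attains this order, and no nonlinear or interactive code exceeds it. For independent zero-mean gains, a single round of listening and transmitting is already order-optimal.

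## VII. Appendix

### A. Proof of the Lower Bound in Theorem 1

**Lemma 3.** Fix $c_0\in(0,1]$. Suppose that $|\mu|\ge c_0$, that $|\mathbf 1^{\mathsf T}h|,|\mathbf 1^{\mathsf T}g|\ge c_0m$, and that $\|H_m-\mu\mathbf 1\mathbf 1^{\mathsf T}\|\le c_0^2|\mu|m/100$. Then iterated aggregation achieves $B/E\gtrsim m\ln\ln m/\ln m$.

*Proof.* Write $A=aH_m=3(\Pi_0+\Delta)$, where $\Pi_0=\mathbf 1\mathbf 1^{\mathsf T}/m$ and $\|\Delta\|\le c_0^2/100$. On the circles of radius $1/6$ about $0$ and $1$, the resolvent of $\Pi_0$ has norm at most $6$. By the Neumann series, the resolvent of $\Pi_0+\Delta$ differs from it by at most $0.4c_0^2$. Cauchy's formula gives

$$A^\ell=\lambda^\ell\Pi_1+R_\ell,\qquad|\lambda-3|\le\tfrac12,\qquad\|R_\ell\|\le2^{1-\ell},$$

where $\Pi_1$ is a rank-one projection with $\|\Pi_1-\Pi_0\|\le c_0^2/10$. In particular, $|g^{\mathsf T}\Pi_1h|\ge c_0^2m/2$.

Let $L$ be the least integer with $|\lambda|^{2L}\ge m$. The received signal power is $|ag^{\mathsf T}A^Lh|^2(\ln m)/m\gtrsim\ln m$. The noise power is $1+|a|^2\sum_{\ell\le L}\|g^{\mathsf T}A^\ell\|^2\lesssim1$. Hence $\ln\ln m-O(1)$ nats per symbol are achievable.

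From (1),

$$\mathbb E\|\theta_\ell\|^2=\|A^\ell h\|^2\frac{\ln m}{m}+\sum_{i\le\ell}\|A^i\|_F^2\lesssim|\lambda|^{2\ell}\ln m+m .$$

The energy per symbol is therefore $(\ln m)/m+|a|^2\sum_{\ell\le L}\mathbb E\|\theta_\ell\|^2\lesssim(\ln m)/m$. $\square$

In the fixed-area model, use the relays in a sufficiently small fixed ball, with $\mu=\psi(0)$. Since $\psi$ is continuous and nonvanishing, the hypotheses of Lemma 3 hold. The ball contains $m\gtrsim N$ relays with probability tending to one. $\square$

### B. Proof of Theorem 2

Our information bounds are affine in the energy. We may therefore condition on any randomization and take codes to be deterministic.

For a collection of received sequences, let $\mathfrak h(\cdot)$ be their differential entropy minus that of their noises. By the chain rule over time, $\mathfrak h\ge0$ and $I(W;Y_{N+1})\le\mathfrak h(Y_{N+1})$.

**Lemma 4.** Write $H=\mu\mathbf 1\mathbf 1^{\mathsf T}+\Delta$. Let $V_t=\sqrt m\sum_jg_jU_{jt}+Z^*_t$ with $|g_j|\le1$. Here either $V=Y_{N+1}$ and $m=1$, or $Z^*$ is fresh unit noise. Then

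$$\mathfrak h(V)\lesssim\big(m+\sqrt m\,\|\Delta\|+|\mu|^2N\big)E .$$

*Proof.* Let $A$ contain each relay independently with probability $p\le1/2$. The past of $Y_A$ determines $U_{jt}$ for $j\in A$. Predict the noiseless part of $V_t$ by $(\sqrt m/p)\sum_{j\in A}g_jU_{jt}$. For $i\in A$, predict that of $Y_{it}$ by $(\mu/p)\sum_{j\in A\setminus i}U_{jt}$.

Averaged over $A$, given $i\in A$ in the second case, the squared errors are at most

$$m(2+1/p)\|U_t\|^2\qquad\text{and}\qquad2|(\Delta U_t)_i|^2+|\mu|^2(6+1/p)\|U_t\|^2 .$$

The Gaussian maximum-entropy bound and $\ln(1+x)\le x$ give

$$\mathbb E_A\,\mathfrak h(V,Y_A)\lesssim\big(m/p+p\|\Delta\|^2+|\mu|^2N\big)E .$$

Couple two such sets $A,A'$ so that they are disjoint. By submodularity of entropy and $\mathfrak h\ge0$, we have $\mathfrak h(V)\le\mathfrak h(V,Y_A)+\mathfrak h(V,Y_{A'})$. Take $p=\min\{1/2,\sqrt m/\|\Delta\|\}$. $\square$

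A square matrix of order $N+2$ with independent, bounded, centered entries has norm $O(\sqrt N)$ with probability tending to one [13, Thm. 4.4.5]. Lemma 4 and Fano's inequality then give both upper bounds in Theorem 2. Lemma 3 with $m=N$ gives the lower bound in b).

For the lower bound in a), let the source use power $N^{-1/2}$, and let relay $j$ send $N^{-3/4}\,\overline{h_{j0}h_{N+1,j}}\,Y_j$. By the law of large numbers, the destination's signal-to-noise ratio is bounded away from zero. The energy per symbol is $O(N^{-1/2})$. $\square$

### C. Proof of the Upper Bound in Theorem 1

**Step 0: Reduction to unit gains.** On the bounded set of position differences, $\psi$ agrees with a smooth compactly supported function. Such a function has an integrable Fourier transform. Fourier inversion thus gives $h_{ij}=\langle a_i,b_j\rangle$, with $\Lambda$ independent of $N$. The vectors can be taken in a finite-dimensional space.

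A network with all gains equal to one can simulate this network. Node $j$ sends the coordinates of $b_jU_{jt}$ in successive slots. Node $i$ combines its receptions using $a_i$, and adds noise if $\|a_i\|<1$. The energy grows by a factor of at most $\Lambda^2$.

Treat real and imaginary parts as separate slots, rescale, and add silent relays. It then suffices to consider the real network

$$Y_j=S+Z_j\in\mathbb R^T,\qquad S=\sum_jU_j,$$

with noise variance $6$ and with $N=k^3$ large. Lemma 4 applies to it with the same proof. Put $\mathcal E=NE$. By Fano's inequality, it suffices to prove

$$I(W;Y_{N+1})\lesssim\Big(\frac{\mathcal E}{\ln N}+1\Big)\ln\ln N. \tag{2}$$

We use the parameters

$$G=k^2,\qquad\rho=k^{-1/4},\qquad\sigma^2=\rho^{1/2},\qquad\beta=\ln N .$$

**Step 1: Groups and an observer.** Split the relays uniformly at random into groups $g=1,\dots,G$ of size $k$. Realize the noises as

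$$Z_j=Z_j^0+\frac{C}{\sqrt N}+Z_j'+Z_j'',\qquad C=x_0+\frac1{\sqrt G}\sum_g(x_g'+x_g'').$$

Here $Z_j',Z_j'',x_0,x_g',x_g''$ are independent standard Gaussian vectors. Independently of them, in each slot $(Z_j^0)_j$ is Gaussian with covariance $4I-\frac3N\mathbf 1\mathbf 1^{\mathsf T}\succeq0$. These vectors, $W$ and the partition are the *primitive variables*.

Write $u_j=NU_j=f_j(Y_j)$ for relay $j$, and $e_j=\mathbb E\|u_j\|^2$. The average of the $e_j$ is at most $\mathcal E$. Put $X=\sqrt N(U_0+U_{N+1})$, so that $\mathbb E\|X\|^2\le2\mathcal E$. Define

$$r_g=\frac1{\sqrt k}\sum_{j\in g}u_j+x_g'+x_g'',\qquad y=\sqrt NS+C=X+x_0+\frac1{\sqrt G}\sum_gr_g .$$

Node $j$ receives $y/\sqrt N+Z_j^0+Z_j'+Z_j''$.

Call the source, the destination and groups $1,2$ *observed*, and groups $g\ge3$ *hidden*. Let $z_\xi$ be $\sqrt N$ times the average of $Z_j'$ over the observed nodes. Its variance per slot is $s=N/(2k+2)\asymp G$. Put $\xi=y+z_\xi$.

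Let $\mathcal P$ consist of:

- the partition and all the $Z_j^0$;
- $x_g'$ and $x_g''$ for $g=1,2$;
- $Z_j''$ and $Z_j'-z_\xi/\sqrt N$ for each observed node $j$.

The observer's data are $\mathcal O=(\xi,\mathcal P)$. They causally determine all observed receptions, as well as $r_1$ and $r_2$. Together with $W$, they determine $X$.

For a hidden group, put $z_g'=k^{-1/2}\sum_{j\in g}Z_j'$, define $z_g''$ likewise, and let $\zeta_g=(z_g',x_g')$. Suppose the group is fed a *fixed* sequence $y$. Let $p_g(r|y,\zeta)$ be the resulting density of $r_g$ given $\zeta_g=\zeta$ and $\mathcal P$. Let $Q_g(r|y)=\int p_g(r|y,\zeta)\varphi(\zeta)\,d\zeta$. By construction,

$$p_g\big(r+b/\sqrt G\,\big|\,y+a,\ \zeta\big)=p_g\big(r\,\big|\,y,\ \zeta+(a,-b)/\sqrt G\big). \tag{3}$$

The causal change of variables from $(x_0,(x_g'')_{g\ge3},z_\xi)$ to $(y,r,\xi)$, where $r=(r_g)_{g\ge3}$, has unit Jacobian. So the density of $(y,r,\xi)$ given $(W,\mathcal P)$ is

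$$p(y,r,\xi)=\varphi\Big(y-X-\frac1{\sqrt G}\sum_gr_g\Big)\,\varphi_{sI}(\xi-y)\prod_{g\ge3}Q_g(r_g|y). \tag{4}$$

By the same change of variables, given $\mathcal B=(W,\mathcal O,y,r)$, the vector $\zeta_g$ has law $\pi_g\propto p_g(r_g|y,\cdot)\varphi$. Differentiating the Gaussian densities of $Z_j''$ and $x_g''$ gives

$$\nabla\ln\frac{d\pi_g}{d\gamma}(\zeta_g)=\mathbb E\big[(z_g'',x_g'')\,\big|\,\mathcal B,\zeta_g\big]. \tag{5}$$

**Step 2: Every group responds almost linearly.** We construct an $\mathcal O$-measurable $T\times T$ matrix $K$ and vector $\kappa$ such that, for every hidden $g$,

$$\mathbb E\|K\|_F^2\lesssim\mathcal E,\qquad\mathbb E\big\|\mathbb E[z_g''-K^{\mathsf T}x_g''-\kappa\mid\mathcal B,\zeta_g]\big\|^2\lesssim\rho^2\mathcal E. \tag{6}$$

Let $j$ be a relay in any group $g$. With fresh $\nu_j^\circ\sim\gamma$, put

$$\nu_j=\rho x_g''+\sqrt{1-\rho^2}\,\nu_j^\circ,\qquad w_j=\rho u_j+\nu_j .$$

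Let $\mathcal G_j$ be generated by $w_j$, by $x_g''-\rho\nu_j$, and by all primitive variables other than $Z_j''$ and $x_g''$. Note that $x_g''-\rho\nu_j$ is independent of $\nu_j$, and that

$$u_j/\sqrt k+x_g''=\rho w_j+(x_g''-\rho\nu_j).$$

Running the network forward shows that $\mathcal G_j$ determines $y$ and $Y_j'=Y_j-Z_j''$. If $g$ is hidden, it also determines $(\mathcal B,\zeta_g)$.

By Lemma 2, the density of $Z_j''$ given $\mathcal G_j$ is proportional to $\varphi(z)\varphi(w_j-\rho f_j(Y_j'+z))$. Its mean is thus a function $a_j(Y_j',w_j)$ that does not depend on the partition. Lemmas 1(a) and 2 give

$$\mathbb E\|a_j\|^2\le2I(Z_j'';\mathcal G_j)\le\rho^2e_j .$$

Averaging over $\nu_j^\circ$ only, define

$$\Psi_j(x)=\mathbb E_{\nu^\circ}\,a_j\big(Y_j',\ \rho u_j+\rho x+\sqrt{1-\rho^2}\,\nu_j^\circ\big),\qquad A_g=\frac1{\sqrt k}\sum_{j\in g}\Psi_j(x_g'').$$

For hidden $g$, the tower property gives

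$$\mathbb E[z_g''\mid\mathcal B,\zeta_g]=\mathbb E[A_g\mid\mathcal B,\zeta_g]. \tag{7}$$

Let $\mathcal R=(W,Z^0,Z',Z'',C)$. It determines all $u_j$ and $Y_j'$. Put $\tilde x_g=x_g''-C/(3\sqrt G)$. Then $\mathcal R$, the partition and $(\tilde x_g)_g$ are mutually independent.

Given $\mathcal R$, the variable $a_j$ is a function of the Gaussian vector $\rho\tilde x_g+\sqrt{1-\rho^2}\,\nu_j^\circ$. This vector has correlation at most $\rho$ with $\tilde x_g$. By Lemma 1(c),

$$\Psi_j(x_g'')=b_j+L_j\tilde x_g+R_j(\tilde x_g),$$

where $b_j$, $L_j$ and the function $R_j$ are $\mathcal R$-measurable, and

$$\mathbb E\|b_j\|^2\le\rho^2e_j,\qquad\mathbb E\|L_j\|_F^2\lesssim\rho^4e_j,\qquad\mathbb E\|R_j\|^2+\mathbb E\|\nabla R_j\|_F^2\lesssim\rho^6e_j .$$

Let $\bar b,\bar L$ be the averages over all relays. For a uniformly random $k$-subset,

$$\mathbb E\Big\|\sum_{j\in g}(b_j-\bar b)\Big\|^2\le\frac kN\sum_j\mathbb E\|b_j\|^2,$$

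and similarly for $L_j$. We bound the remainders by Cauchy–Schwarz, using $k\rho^6=\rho^2$. This yields

$$\mathbb E\big\|A_g-\sqrt k(\bar b+\bar L\tilde x_g)\big\|^2\lesssim\rho^2\mathcal E\quad\text{for all }g. \tag{8}$$

Now set

$$K^{\mathsf T}=\frac1{\sqrt k}\sum_{j\in\text{group }1}\nabla\Psi_j(x_1''),\qquad\kappa=A_2-K^{\mathsf T}x_2'' .$$

Both are $\mathcal O$-measurable. The same estimates give $\mathbb E\|K^{\mathsf T}-\sqrt k\bar L\|_F^2\lesssim\rho^2\mathcal E$. Also $\mathbb E\|\sqrt k\bar L\|_F^2\lesssim k\rho^4\mathcal E=\mathcal E$.

By (8), $A_g-\kappa-K^{\mathsf T}x_g''$ equals $(\sqrt k\bar L-K^{\mathsf T})(\tilde x_g-\tilde x_2)$, up to an error of mean square $O(\rho^2\mathcal E)$. For $g\ge3$, the vector $\tilde x_g-\tilde x_2$ has covariance $2I$ and is uncorrelated with $\tilde x_1$. It is therefore independent of the matrix multiplying it. Together with (7), this proves (6).

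**Step 3: The observer learns little about the hidden noise.** Let

$$C^\circ=x_0+\frac1{\sqrt G}\sum_{g\ge3}(x_g'+x_g''),$$

which has variance $c_0\in[1,3]$ per slot. Define the $\mathcal O$-measurable vector

$$o=\xi-(C-C^\circ)-\frac{\sqrt N}{k}\sum_{j\in\text{group }1}u_j=C^\circ+z_\xi+\delta .$$

By causality, $(o,\mathcal P)$ determines $\mathcal O$. The term $\delta$ is strictly causal, and the sampling bound gives $\mathbb E\|\delta\|^2\lesssim G\mathcal E$.

By Lemma 2, the mean divergence of the law of $(C^\circ,o)$ given $\mathcal P$ from the law of $(C^\circ,C^\circ+z_\xi)$ is at most $\mathbb E\|\delta\|^2/(2s)\lesssim\mathcal E$. With $c_1=c_0/(c_0+s)$, the chain rule gives

$$\mathbb E\,D\big(P_{C^\circ|\mathcal O}\,\big\|\,\mathcal N(c_1o,\ c_1sI)\big)\lesssim\mathcal E. \tag{9}$$

Let $g$ be hidden. Given $(C^\circ,\mathcal O)$, the vector $x_g'$ is Gaussian with mean $C^\circ/(c_0\sqrt G)$ and variance $1-1/(c_0G)$. Pass (9) through this channel and apply Lemma 1(b). The law of $x_g'$ given $\mathcal O$ is then within mean divergence $O(\mathcal E/G)$ of $\mathcal N(c_2o,(1-\epsilon)I)$, for deterministic numbers $c_2$ and $\epsilon\in[0,1/G]$.

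The private noises of group $g$ affect the other nodes only through $x_0+N^{-1/2}\sum_{j\in g}u_j$. Lemma 2 therefore gives $I(z_g';x_g',\mathcal O)\le k^2\mathcal E/(2N)$.

Let $P_1,P_2$ be the projections on the two halves of $\mathbb R^{2T}$, and put $\bar\zeta=(0,c_2o)$. Adding the two bounds,

$$\mathbb E\,D\big(P_{\zeta_g|\mathcal O}\,\big\|\,\mathcal N(\bar\zeta,\ I-\epsilon P_2)\big)\lesssim\mathcal E/k. \tag{10}$$

**Step 4: A random translation.** In this step we condition on $\mathcal O$. Let $M=I-(1-2/G)K$ and $F=\|K\|_F^2+1$. Let $\mathcal U_0$ be the span of the right singular vectors of $M$ with singular value below $\sigma$, and let $d=\dim\mathcal U_0$. Since $\|Kx\|\ge\|x\|/2$ on $\mathcal U_0$, we have $d\le4F$. Put

$$\mathcal U=\mathcal U_0\cap\{\kappa,K^{\mathsf T}o\}^\perp,\qquad\mathcal S=\mathcal U_0^\perp\cap\{\kappa,K^{\mathsf T}o\}^\perp,$$

and let $\Pi$ be the projection on $\mathcal U$. Using fresh randomness, draw three independent vectors:

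- $n_1$, centered Gaussian with variance $\beta$ on $M\mathcal S$;
- $n_2$, standard Gaussian on $(M\mathcal S)^\perp$, a space of dimension at most $d+2$;
- $v_2=\sigma^{-1}\Pi e$, where $e\sim\gamma$.

Let $v_1\in\mathcal S$ solve $Mv_1=n_1$. Set $n=n_1+n_2$ and $v=v_1+v_2$. Then $Mv-n=Mv_2-n_2$, so

$$\mathbb E\|Mv-n\|^2\le2d+2. \tag{11}$$

We have $\operatorname{Cov}v\preceq\beta\sigma^{-2}I$ and $\operatorname{Cov}(Mv)\preceq(\beta+1)I$. Since $(1-2/G)Kv=v-Mv$, it follows that $\|\operatorname{Cov}(Kv)\|\lesssim\beta\sigma^{-2}$, and that

$$\mathbb E\|Kv\|^2+\mathbb E\|v-n\|^2\lesssim\beta\sigma^{-2}F. \tag{12}$$

Let $\omega=(v,-Kv)/\sqrt G$, with covariance $\Sigma$, and let $\Sigma_0=(\beta/G)P_1$. For a deterministic $\tau\asymp\beta\sigma^{-2}/G$,

$$\Sigma,\Sigma_0\preceq\tau I,\qquad\|\Sigma-\Sigma_0\|_F^2\lesssim\tau^2F,\qquad\operatorname{tr}(P_2\Sigma)\lesssim\tau F,\qquad\Sigma\bar\zeta=\Sigma_0\bar\zeta=0. \tag{13}$$

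To see the second bound, compare $(v,-Kv)$ with $(n,0)$ using (12) and

$$\|BB^{\mathsf T}-B'B'^{\mathsf T}\|_F\le(\|B\|+\|B'\|)\,\|B-B'\|_F .$$

Then use $\|\operatorname{Cov}n-\beta I\|_F^2\le\beta^2(d+2)$. The identity $\Sigma\bar\zeta=0$ holds because $v\perp K^{\mathsf T}o$.

**Step 5: The translation costs a hidden group very little.** Define

$$Q_g^-(r|y)=\int p_g(r|y,\zeta)\,\varphi_{I-\Sigma_0}(\zeta)\,d\zeta .$$

This is the output law of the same group with slightly less noise. We claim that

$$\mathbb E\ln\frac{Q_g(r_g\,|\,y)}{Q_g^-(r_g+Kv/\sqrt G\,|\,y+v)}\lesssim\tau\rho\,(\mathcal E+1). \tag{14}$$

The vector $\omega$ lies in $\mathcal V=\{(x,-Kx):x\perp\kappa\}$. The projection of any $(a,b)$ on $\mathcal V$ has norm at most $\|a-K^{\mathsf T}b-\kappa\|$. The relative score of a marginal is the conditional mean of the projected relative score. So by (5) and (6), the marginal of $\pi_g$ on $\mathcal V$ has mean relative Fisher information $O(\rho^2\mathcal E)$.

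By Lemma 1(a), given $\mathcal B$, we can couple $\zeta\sim\pi_g$ with a standard Gaussian $\chi$ on $\mathcal V$ so that

$$\mathbb E\|\chi-\Pi_{\mathcal V}\zeta\|^2\lesssim\rho^2\mathcal E .$$

Given $(\mathcal B,\zeta,\chi)$, draw $\omega\sim\mathcal N(\Sigma\chi,\Sigma-\Sigma^2)$. Given $\mathcal B$, this $\omega$ has the required law $\mathcal N(0,\Sigma)$. By convexity of divergence,

$$D_0:=\mathbb E\,D\big(P_{\omega|\zeta,\mathcal B}\,\big\|\,\mathcal N(\Sigma\zeta,\Sigma-\Sigma^2)\big)\lesssim\tau\rho^2\mathcal E .$$

By (3), the reciprocal of the ratio in (14) is $\int[\varphi_{I-\Sigma_0}(\zeta-\omega)/\varphi(\zeta)]\,\pi_g(d\zeta)$. Lemma 1(d) therefore bounds the left side of (14) by

$$\mathbb E\ln\frac{\varphi(\zeta)}{\varphi_{I-\Sigma_0}(\zeta-\omega)}+I(\zeta;\omega\,|\,\mathcal B).$$

By Bayes' rule, the density of $\mathcal N(\Sigma\zeta,\Sigma-\Sigma^2)$ relative to $\mathcal N(0,\Sigma)$ at $\omega$ is $\varphi_{I-\Sigma}(\zeta-\omega)/\varphi(\zeta)$. The last display thus equals

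$$D_0+\mathbb E\,\ell,\qquad\ell=\ln\frac{\varphi_{I-\Sigma}(\zeta-\omega)}{\varphi_{I-\Sigma_0}(\zeta-\omega)} .$$

To bound $\mathbb E\,\ell$, fix $\mathcal O$ and consider the Gaussian law

$$\zeta\sim\mathcal N(\bar\zeta,I-\epsilon P_2),\qquad\omega\,|\,\zeta\sim\mathcal N(\Sigma\zeta,\Sigma-\Sigma^2).$$

By (10), the actual law of $(\zeta,\omega)$ given $\mathcal O$ is within mean divergence $D_0+O(\mathcal E/k)$ of this law.

Up to a constant, $\ell=-\frac12(\zeta-\omega)^{\mathsf T}A(\zeta-\omega)$, where $A=(I-\Sigma)^{-1}-(I-\Sigma_0)^{-1}$. By (13), $A\bar\zeta=0$, $\|A\|\le2\tau$ and $\|A\|_F^2\lesssim\tau^2F$. Moreover,

$$(I-\Sigma)A(I-\Sigma)=(\Sigma-\Sigma_0)-(\Sigma-\Sigma_0)(I-\Sigma_0)^{-1}(\Sigma-\Sigma_0)\preceq\Sigma-\Sigma_0 .$$

Under the Gaussian law, $\zeta-\omega$ has mean $\bar\zeta$ and covariance $I-\Sigma-\epsilon(I-\Sigma)P_2(I-\Sigma)$. The Gaussian mean of $\ell$ is therefore at most

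$$D\big(\mathcal N(0,I-\Sigma)\,\big\|\,\mathcal N(0,I-\Sigma_0)\big)+\tfrac\epsilon2\operatorname{tr}(P_2\Sigma)\lesssim\tau^2F+\epsilon\tau F .$$

Apply Lemma 1(d) and (e) to $(\rho/\tau)\ell$. Using $\tau,\epsilon\le\rho$ and $1/k=\rho^4$, we get

$$\mathbb E\,\ell\lesssim(\tau^2+\epsilon\tau+\rho\tau)\,\mathbb EF+\frac\tau\rho\Big(D_0+\frac{\mathcal E}k\Big)\lesssim\tau\rho\,(\mathcal E+1).$$

This proves (14).

**Step 6: Comparison with a network that carries no message.** Given $\mathcal P$, define

$$q(X',y',r',\xi)=\varphi_{\beta I}(X')\,\varphi\Big(y'-X'-\frac1{\sqrt G}\sum_gr_g'\Big)\,\varphi_{sI}(\xi-y'+X')\prod_{g\ge3}Q_g^-(r_g'|y').$$

Here $r_1',r_2'$ are the same functions of $(\xi,\mathcal P)$ as $r_1,r_2$. This is a probability density, because each slot can be generated causally in the order $X'_t,r'_t,y'_t,\xi_t$. It does not involve $W$.

In the actual network, keep $\xi$ unchanged and put

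$$X'=X+n,\qquad y'=y+v,\qquad r_g'=r_g+Kv/\sqrt G\quad(g\ge3).$$

For fixed $(W,\mathcal O,e)$, the map $(n,y,r)\mapsto(X',y',r')$ has unit Jacobian. Let $p_n$ be the density of $n$ given $\mathcal O$. Then

$$\mathcal D:=\mathbb E\ln\frac{p(y,r,\xi)\,p_n(n)}{q(X',y',r',\xi)}=\mathbb E\,D\big(P_{X',y',r',\xi\,|\,W,e,\mathcal P}\,\big\|\,q\big)\ge I(W,e\,;X',y',r',\xi\mid\mathcal P).$$

Given $(W,\mathcal O)$, the pair $(X',y')$ determines $y+v_2$. Also, $\mathcal O$ determines $Y_{N+1}$, and $\mathcal P$ is independent of $W$. Hence

$$I(W;Y_{N+1})+I(v_2\,;\,y+v_2\mid W,\mathcal O)\le\mathcal D. \tag{15}$$

We evaluate $\mathcal D$ factor by factor using (4). Cross terms with $(n,v)$ vanish, since these vectors are centered given the actual network.

- The factor $p_n/\varphi_{\beta I}$ contributes at most $\frac12(\mathbb Ed+2)\ln\beta+\mathcal E/\beta$.
- The argument of $\varphi$ changes from $x_0$ to $x_0+Mv-n$. By (11), this contributes at most $\mathbb Ed+1$.
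- The argument of $\varphi_{sI}$ changes from $z_\xi$ to $z_\xi+X-(v-n)$. Causality gives $\mathbb E\langle z_\xi,X\rangle=0$. By (12), this contributes $O(\beta\sigma^{-2}(\mathcal E+1)/s)$.
- By (14), the hidden groups together contribute $O(G\tau\rho\,(\mathcal E+1))=O(\beta\rho^{1/2}(\mathcal E+1))$.

Since $\beta=\ln N$ and $\sigma^2=\rho^{1/2}=N^{-1/24}$, we obtain

$$\mathcal D\lesssim(\mathbb Ed+1)\ln\ln N+\frac{\mathcal E}{\ln N}. \tag{16}$$

**Step 7: Counting the amplified directions.** Let $n',n''$ be fresh standard Gaussian vectors, and put $\tilde y=\Pi(y+n'+n'')$. Recall that $d-2\le\dim\mathcal U\le d$. Data processing and $h(v_2+\tilde y\,|\,W,\mathcal O)\ge h(v_2\,|\,\mathcal O)$ give

$$I(v_2\,;\,y+v_2\mid W,\mathcal O)\ge\frac{\mathbb Ed-2}{2}\ln\frac1{2\sigma^2}-I(y;\tilde y\mid W,\mathcal O).$$

Given $\mathcal O$, the vector $y$ equals $\sqrt NS+C^\circ$ plus a known term. Therefore

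$$I(y;\tilde y\mid W,\mathcal O)\le\mathfrak h(\sqrt NS+n')+\tfrac12\,\mathbb E\|\Pi(C^\circ-c_1o)\|^2\lesssim\mathcal E+\mathbb Ed .$$

The first term is bounded by Lemma 4, with $\Delta=0$ and $m\asymp N$. The second is bounded by (9) and Lemma 1(d), (e).

Combining these estimates with (15) and (16),

$$\mathbb Ed\cdot\ln N\lesssim\mathcal E+\ln N+\mathbb Ed\cdot\ln\ln N .$$

For large $N$, this gives $\mathbb Ed\lesssim\mathcal E/\ln N+1$. Substituting into (16) and using (15) once more proves (2), and with it Theorem 1. $\square$

## References

[1] T. Sery and K. Cohen, "On analog gradient descent learning over multiple access fading channels," arXiv:1908.07463, 2019.

[2] A. F. Dana and B. Hassibi, "On the power efficiency of sensory and ad hoc wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 7, 2006.

[3] S. Haddad and O. Lévêque, "On the broadcast capacity of large wireless networks at low SNR," arXiv:1509.05856, 2015.

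[4] S. Haddad and O. Lévêque, "Communication tradeoffs in wireless networks," arXiv:1601.06405, 2016.

[5] M. Gastpar and M. Vetterli, "On the capacity of large Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 51, no. 3, 2005.

[6] Ö. Oyman and A. J. Paulraj, "Power-bandwidth tradeoff in dense multi-antenna relay networks," arXiv:cs/0701149, 2007.

[7] U. Niesen and S. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," arXiv:1008.3813, 2010.

[8] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," arXiv:1606.01374, 2016.

[9] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[10] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139, 2021.

[11] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, no. 2, 1965.

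[12] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
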